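# THE PRICE OF UNKNOWN SMOOTHNESS IN DISTRIBUTION FUNCTION ESTIMATION FROM RANDOMIZED RESPONSES

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- A distribution function on $[0,1]$ is estimated under mean integrated squared error from $n$ randomized responses with a fixed privacy level. The responses are either arbitrary locally private answers or yes/no answers given through Warner's device. Questions may depend on earlier answers only through a pilot survey of at most $n^\gamma$ respondents. We determine, to first order as $n\to\infty$, all the maximal risks that can be attained simultaneously over the Hölder classes of order $r>1$ and the class of all distributions ($r=1$). If $r\in[r_0,r_1]$ is unknown, the smallest worst-case ratio to the minimax risk tends to $1+\frac12\log_+\big(r_1\min\{1/r_0,\,2(1-\gamma)\}\big)$. On a scale of infinitely smooth classes, every $\gamma<1$ loses a factor of order $\log\log n$, while a pilot of size $O(n/\log n)$ loses nothing asymptotically.

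**Keywords:**

- *cumulative distribution function; randomized response; local differential privacy; adaptive estimation; pilot survey.*

**AMS Subject Classification:**

- 62G05, 62G20, 62C20, 62D05.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent observations from an unknown distribution function $F$. When they are observed directly, smoothing improves on the empirical distribution function only at second order (Reiss [17], Falk [10]). Mombeni *et al.* [16], for instance, use asymmetric kernels to remove a term of order $n^{-4/3}$ from a mean integrated squared error (MISE) of order $n^{-1}$. Their smoothing parameter can be chosen after the data have been collected.

A sensitive variable is instead observed through a randomizing device (Warner [20]), and the questions must be designed before they are answered. The best design usually depends on what is unknown. Kumar *et al.* [13] meet this difficulty in the optimum allocation for their stratified model, and they appeal to past experience. For a distribution function the two problems merge, because the amount of smoothing becomes part of the questionnaire. How much is lost if the smoothness of $F$ is unknown, and how large a pilot survey is needed to recover the loss?

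Under local differential privacy (Duchi *et al.* [8]), distribution functions can be estimated by hierarchical range queries (Cormode *et al.* [6]), and logarithmic factors are unavoidable (Edmonds *et al.* [9]). The closest result is due to Liu *et al.* [15]. They show that the minimax MISE over classes of smooth positive densities has order $(\log n)^2/n$ for every finite smoothness, with or without interaction. At that level of precision neither smoothness nor interaction has any effect. For densities, the adaptive estimators of Butucea *et al.* [4] lose logarithmic factors, and Cai *et al.* [5] establish a cost of adaptation in a federated privacy model. Szabó and van Zanten [19] study adaptation under communication constraints, and Steinberger [18] uses a preliminary sample to reach efficiency in private parametric models.

We show that smoothness and interaction both have a first order effect, and we compute these effects. Under the assumptions below, the minimax MISE for known smoothness $r$ is

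$$R_n(r)\sim\frac{(\log n)^2}{4\pi^2r^2\chi\,n},\tag{1.1}$$

where $\chi$ depends only on the device. The two bounded derivatives assumed in [16] thus divide the assumption-free minimax risk by four. Our main results concern unknown $r$. Theorem 4.1 describes every combination of asymptotic maximal risks that one sequence of surveys can attain with pilots of at most $n^\gamma$ respondents. Theorem 4.2 shows that the least factor by which (1.1) must be exceeded somewhere in $r_0\le r\le r_1$ tends to

$$1+\tfrac12\log_+\big(r_1\min\{1/r_0,\ 2(1-\gamma)\}\big),\tag{1.2}$$

where $\log_+=\max(\log,0)$. For $r_0<r_1$, a pilot of size $n^{1-1/(2r_0)}$ is therefore asymptotically useless, and the loss disappears exactly when $\gamma\ge 1-1/(2r_1)$. Theorem 4.3 gives a scale of classes on which the loss affects the rate of convergence.

Section 2 constructs the survey and the estimator, and Section 3 proves lower bounds. The main theorems are derived in Section 4 and discussed in Section 5.

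The $X_i$ take values in $[0,1]$, the symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2[0,1]$, and $\mathrm{MISE}=E\|\hat F-F\|^2$. We work under the following assumptions.

**Assumption 1.** The survey produces a transcript $T$, which includes any public random numbers. Given $X_i=x_i$ for all $i$, its density with respect to a fixed measure is $\prod_i g_i(T,x_i)$. This is the usual factorization when each message is produced by one respondent. One of two models applies.

- **(P)** For a fixed $\varepsilon>0$, we have $g_i(t,x)\le e^\varepsilon g_i(t,x')$ for all $i,t,x,x'$. Answers are arbitrary and respondents may be revisited. Put $\chi=\sinh^2(\varepsilon/2)$.
- **(W)** Each respondent is asked one question "Is $X_i\in A_i$?", where $A_i$ may depend on the preceding transcript. The answer is true with a fixed probability $p\in(1/2,1]$ and is reversed otherwise. Put $\chi=(2p-1)^2$.

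**Assumption 2.** A survey has *pilot size* $m$ if it proceeds as follows. The first $m$ respondents are interviewed in any way that the model allows. This gives a transcript $T_0$, which contains all public random numbers. The other respondents then answer once, independently given $T_0$ and their own values. Thus $m=0$ describes one-stage surveys, and $m=n$ imposes no restriction.

**Assumption 3.** The class $\mathcal F_1$ consists of all distribution functions on $[0,1]$. Let $r=k+\alpha>1$, with $k$ an integer and $0<\alpha\le1$. Then $\mathcal F_r$ consists of the distribution functions satisfying $|F^{(k)}(x)-F^{(k)}(y)|\le A|x-y|^\alpha$ on $[0,1]$, where $A>0$ is fixed.

We define $R_n(r)$ as the infimum of $\sup_{\mathcal F_r}\mathrm{MISE}$ over all surveys and estimators. Throughout,

$$L=\log n,\qquad \delta=1/\log L,\qquad \kappa=1/(\pi^2\chi).$$

The sample size is taken sufficiently large, and $C$ denotes constants that depend only on the device.

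## 2. DISTRIBUTION FUNCTION ESTIMATION USING SCRAMBLED RESPONSES

Every yes/no question below is asked through Warner's device, with $p=e^\varepsilon/(1+e^\varepsilon)$ in model (P). The *corrected answer* $B=(\mathbf 1\{\text{yes}\}-1+p)/(2p-1)$ is bounded, and it is unbiased for the indicator of the event in question.

Let $Q_\ell$ be the orthogonal projection onto the polynomials of degree at most $e^\ell$, and put $d_\ell(G)=\|G-Q_\ell G\|$. Like an asymmetric kernel, this smoother needs no condition at the boundary. Jackson's theorems ([7], Chapter 7) give

$$d_\ell(G)^2\le C\sup_{0<h\le e^{-\ell}}\int_0^{1-h}\big(G(t+h)-G(t)\big)^2dt\le Ce^{-\ell}\,\|G\|_\infty\mathrm{TV}(G),\tag{2.1}$$

$$d_\ell(F)\le C_rAe^{-r\ell}\qquad(F\in\mathcal F_r,\ r>1,\ e^\ell\ge r+1).\tag{2.2}$$

Here TV denotes total variation, and $C_r$ is bounded on bounded ranges of $r$.

### 2.1. Bias and variance of the estimator

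Let $q$ be the following even density on the circle $\mathbb R/\mathbb Z$.

- In model (P), it equals $(1+e^\varepsilon)/2$ on the centred arc of length $1/(1+e^\varepsilon)$, and $(1+e^{-\varepsilon})/2$ elsewhere.
- In model (W), it equals $2p$ on the centred arc of length $1/2$, and $2(1-p)$ elsewhere.

The first is a circular form of the square wave of Li *et al.* [14], with the proportion used in subset selection by Ye and Barg [21]. In both cases

$$q(z)=1+2\sum_{k\ge1}q_k\cos2\pi kz,\qquad |q_k|\le C/k,\qquad 2\sum_{k\ge1}q_k^2=\int(q-1)^2=\chi .$$

Put $\tilde q(z)=2\sum_kq_k\sin2\pi kz$ and $c_k=2q_k^2/\chi$. Then $\int\tilde q^{\,2}=\chi$ and $\sum_k c_k=1$.

We use groups $j=0,\dots,J$ of sizes $n_j$, where $J=\lceil L\rceil$. A respondent in group $j\ge1$ receives an independent public multiplier $M$, with $\log M$ uniform on $[j-1,j]$, and reports

$$Y=MX+Z\pmod 1,\qquad Z\sim q .$$

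This is allowed in model (P). In model (W) it is obtained by drawing a uniform point $U$ of the circle and asking whether $MX$ is within distance $1/4$ of $U$. We record $Y=U$ after "yes" and $Y=U+1/2$ after "no". The respondent contributes the function

$$D_j(t)=\frac{\tilde q(Mt-Y)}{\pi\chi}.$$

For group 0, let $\mathrm{Si}(x)=\int_0^x v^{-1}\sin v\,dv$ and

$$h_0(y)=\frac12+\frac1\pi\sum_kc_k\,\mathrm{Si}(2\pi ky).$$

This function is bounded, and $\|h_0'\|_{L^2(\mathbb R)}\le\sum_kc_k\sqrt{2k}<\infty$. A respondent in group 0 is asked whether $X\le U$, with $U$ uniform on $[0,1]$, and contributes $D_0(t)=h_0(t-1)+h_0'(t-U)B$.

The raw estimator $\tilde F$ is the sum of the $J+1$ group averages.

**Lemma 2.1.** *For every $F$, we have $\|E\tilde F-F\|^2\le C/n$.*

**Proof:** In group 0,

$$E(D_0(t)\mid X)=h_0(t-1)+\int_X^1h_0'(t-u)\,du=h_0(t-X).$$

Since $E\tilde q(y-Z)=\chi\sum_kc_k\sin2\pi ky$, for $j\ge1$ we get $E(D_j(t)\mid X)=h_j(t-X)$, where

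$$h_j(y)=\frac1\pi\sum_kc_k\int_{ke^{j-1}}^{ke^j}\frac{\sin2\pi\xi y}{\xi}\,d\xi .$$

Hence $\sum_{j=0}^Jh_j(y)=\frac12+\frac1\pi\sum_kc_k\mathrm{Si}(2\pi ke^Jy)$. This differs from $\mathbf 1\{y\ge0\}$ by at most $C\min\{1,(n|y|)^{-1}\}$, a function whose square has integral at most $C/n$. Averaging over $X$ completes the proof. $\square$

**Lemma 2.2.** *Suppose that $n_j\ge\delta n(j+1)^{-3/2}$ for $0\le j\le J$. For every $F$ and every integer $1\le\ell\le J$,*

$$E\|Q_\ell(\tilde F-F)\|^2\le\kappa\sum_{j=1}^{\ell}\frac1{n_j}+\frac{C\ell^{3/2}}{\delta n}.\tag{2.3}$$

**Proof:** We have $E\|D_0\|^2\le C$. For $j\ge1$ the function $D_j$ has period $1/M$, so

$$\|D_j\|^2\le\frac{\lceil M\rceil}{M}\,\frac{\chi}{\pi^2\chi^2}\le\kappa(1+e^{1-j}).\tag{2.4}$$

For a real $v\in L^2[0,1]$ put $\hat v(\xi)=\int_0^1v(t)e^{2\pi i\xi t}dt$. Then

$$\langle D_j,v\rangle=\frac2{\pi\chi}\sum_kq_k\,\mathrm{Im}\big(e^{-2\pi ikY}\hat v(kM)\big).$$

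Given $M$, the density of $Y$ is at most $\max q$. Parseval's identity in $Y$, followed by Plancherel's identity, gives

$$E\langle D_j,v\rangle^2\le C\sum_kc_k\int_{ke^{j-1}}^{ke^j}|\hat v(\xi)|^2\frac{d\xi}\xi\le Ce^{-j}\|v\|^2 .$$

The range of $Q_\ell$ has dimension at most $2e^\ell$. Therefore $E\|Q_\ell D_j\|^2\le Ce^{\ell-j}$.

Use this bound for $j>\ell$ and (2.4) for $1\le j\le\ell$. By independence and Lemma 2.1, the left side of (2.3) is at most

$$\frac Cn+\kappa\sum_{j=1}^\ell\frac1{n_j}+C\sum_{j=0}^\ell\frac{e^{-j}}{n_j}+C\sum_{j=\ell+1}^J\frac{e^{\ell-j}}{n_j}.$$

The lower bound on $n_j$ now yields (2.3). $\square$

With nearly equal group sizes on $1,\dots,\ell$, the main term is $\ell^2/(\pi^2\chi n)$. The same factor $\pi^{-2}$ appears in the factorization of prefix sums (Henzinger *et al.* [12]).

### 2.2. Choice of the smoothing level

We consider integer levels $\ell$ between

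$$\ell_0=\lceil6\log L\rceil\qquad\text{and}\qquad\ell^\circ=\lceil L/2+3\log L\rceil .$$

The next lemma checks the bias at level $\ell$ with far fewer than $n$ respondents. Many respondents share one random projection, as in the public-coin tests of Acharya *et al.* [1].

**Lemma 2.3.** *For $\ell_0\le\ell<\ell^\circ$ there is a one-stage test that uses at most $CnL^5e^{-\ell}$ respondents and has the following property. For every $F$, with probability at least $1-e^{-L^2/8}$, it accepts if $d_\ell(F)^2\le1/n$ and rejects if $d_\ell(F)^2>C/n$.*

**Proof:** Let $P_k$ be the orthonormal Legendre polynomials on $[0,1]$, and let $\zeta_k$ be independent public standard normal variables. Define

$$V(x)=\sum_{e^\ell<k\le n}\zeta_k\langle\mathbf 1_{[x,1]},P_k\rangle,\qquad \mu=\int V\,dF=\sum_{e^\ell<k\le n}\zeta_k\langle F,P_k\rangle .$$

Then $\mu\sim N(0,\sigma^2)$ with $\sigma^2=d_\ell(F)^2-d_L(F)^2$. By (2.1), $d_L(F)^2\le C/n$ and $\mathrm{Var}\,V(x)\le Ce^{-\ell}$.

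Let $\bar V$ be $V$ truncated at $\pm b$, where $b=Le^{-\ell/2}$. The normal tail bound gives $E|\int\bar V\,dF-\mu|\le Ce^{-L^2/C}$.

Ask each of $\lceil nL^3e^{-\ell}\rceil$ respondents whether $\bar V(X)$ exceeds an independent threshold that is uniform on $[-b,b]$. Let $\hat\mu$ be the average of $b(2B-1)$. Given the $\zeta_k$, it has mean $\int\bar V\,dF$ and variance at most $C/(nL)$. Thus $\sqrt n(\hat\mu-\mu)\to0$ in probability, uniformly in $F$ and $\ell$.

It follows that the event $|\hat\mu|\le3/\sqrt n$ has probability at least $3/4$ if $\sigma^2\le1/n$, and at most $1/4$ if $\sigma^2\ge400/n$. Repeat the whole experiment independently $\lceil L^2\rceil$ times, and accept if this event occurs in a majority of the repetitions. Hoeffding's inequality gives the error bound. $\square$

At the top level no test is needed, because monotonicity allows the bias to be removed. We use a hierarchical estimator of the kind studied in [6].

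**Lemma 2.4.** *There is a one-stage estimator $\check F$, using at most $Cn/L$ respondents, such that $E\,d_{\ell^\circ}(\check F-F)^2\le C/n$ for every $F$.*

**Proof:** Let $H=\lceil\log_2n\rceil$. Let $F^\circ$ be the distribution function of $X$ rounded to the right endpoint of its dyadic cell of depth $H$. Then $\|F^\circ-F\|^2\le\int_0^1|F^\circ-F|\le1/n$.

Assign $\lceil n/L^2\rceil$ respondents to each depth $1,\dots,H$. For each respondent, give the cells $I$ of that depth independent random signs $\sigma_I$, and ask whether the cell containing $X$ has a positive sign. The variable $\sigma_I(2B-1)$ is bounded and unbiased for $\Pr(X\in I)$. By Hoeffding's inequality, with probability at least $1-1/n$ all cell probabilities are estimated within $CL^{3/2}/\sqrt n$.

Each grid value of $F^\circ$ is a sum of at most $H$ cell probabilities. Among distribution functions supported on the grid, let $\check F$ be one that is closest in maximum norm to the estimated sums. On the above event, $\|\check F-F^\circ\|_\infty\le CL^{5/2}/\sqrt n$. Also $\mathrm{TV}(\check F-F^\circ)\le2$, so (2.1) gives $d_{\ell^\circ}(\check F-F^\circ)^2\le C/n$. Outside the event we use $\|\check F-F\|\le1$. $\square$

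### 2.3. The performance of the two-stage estimator

Fix an integer $\ell_*\in[\ell_0,\ell^\circ]$ and weights $w_j\ge0$, $j\ge1$, with $\sum_j w_j\le1$. Level $\ell^\circ$ is always regarded as accepted. The pilot consists of the tests at the levels $\ell_*\le\ell<\ell^\circ$. The second stage runs the remaining tests, collects $\check F$, and interviews groups of sizes

$$n_j=\big\lceil(1-4\delta)n\,w_j'+\delta n(j+1)^{-3/2}\big\rceil,\qquad 0\le j\le J .$$

Here $w_0'=0$. The other $w_j'$ and the smoothing level $\hat\ell$ are chosen as follows.

- a) If $\ell_*$ is accepted, then $w_j'=w_j$, and $\hat\ell$ is the smallest accepted level in $[\ell_0,\ell_*]$.
- b) Otherwise $\hat\ell$ is the smallest accepted level above $\ell_*$, and $w'_j=\hat\ell^{-1}\mathbf 1\{j\le\hat\ell\}$.

The allocation depends only on the pilot. All components use different respondents. Their total number is at most $n$, because $\sum_{j\ge0}(j+1)^{-3/2}<3$ and the tests and $\check F$ need $O(n/L)$ respondents.

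Form the function

$$Q_{\hat\ell}\tilde F+\mathbf 1\{\hat\ell=\ell^\circ\}(\check F-Q_{\ell^\circ}\check F).$$

The estimator $\hat F$ is its $L^2$ projection onto the closed convex set of distribution functions.

**Proposition 2.1.** *This survey has pilot size at most $CnL^5e^{-\ell_*}$, and it has no pilot if $\ell_*=\ell^\circ$. Let $\ell\in[\ell_0,\ell^\circ]$ be an integer such that $d_\ell(F)^2\le1/n$ or $\ell=\ell^\circ$. Then*

$$\mathrm{MISE}\le\frac{\kappa}{(1-4\delta)n}\max\Big\{\ell^2,\ \sum_{j=1}^{\ell\wedge\ell_*}\min\Big(\frac1{w_j},\frac{(j+1)^{3/2}}\delta\Big)\Big\}+\frac{C\ell^{3/2}}{\delta n}.\tag{2.5}$$

**Proof:** The pilot size follows by summing the bounds of Lemma 2.3. Outside an event of probability $o(1/n)$, all the tests behave as stated there. That event contributes $o(1/n)$ to the risk, since $\|\hat F-F\|\le1$.

When the tests behave as stated, all levels from $\ell$ upwards are accepted. Thus $\hat\ell\le\ell\wedge\ell_*$ in case a), and $\hat\ell\le\ell$ in case b). Moreover $d_{\hat\ell}(F)^2\le C/n$ unless $\hat\ell=\ell^\circ$.

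Condition on the tests. Before the last projection, the part of the error orthogonal to the range of $Q_{\hat\ell}$ has mean square at most $C/n$. This follows from the bound just given, or from Lemma 2.4 if $\hat\ell=\ell^\circ$. Lemma 2.2 bounds the other part, giving the second entry of the maximum in case a) and the first in case b). The last projection cannot increase the error. $\square$

## 3. LOWER BOUNDS FOR ARBITRARY SURVEYS

### 3.1. The information in a survey

For each respondent define

$$s_i(x)=\frac{g_i(T,x)}{\int_0^1g_i(T,y)\,dy}-1 .$$

Write $P_0$ and $E_0$ for probability and expectation under the uniform distribution. If $F$ has density $f$, the likelihood ratio of the transcript with respect to $P_0$ is

$$\prod_{i=1}^n(1+u_i),\qquad u_i=\langle s_i,f-1\rangle,\qquad|u_i|\le\|f-1\|_\infty .\tag{3.1}$$

The last inequality holds because $1+s_i$ is a probability density and $\int(f-1)=0$.

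**Lemma 3.1.** *In both models, $E_f\|s_i\|^2\le\chi\|f\|_\infty$. For a respondent outside the pilot, $E_0(\|s_i\|^2\mid T_0)\le\chi$.*

**Proof:** In model (P), $1+s_i$ has mean one and takes values in an interval $[b,be^\varepsilon]$. So, for every transcript,

$$\|s_i\|^2\le(1-b)(be^\varepsilon-1)\le\frac{(e^\varepsilon-1)^2}{4e^\varepsilon}=\chi .$$

In model (W), condition on the preceding transcript, and let $z$ be the Lebesgue measure of $A_i$. Under $P_0$ the probability of "yes" is $y=\frac12+(2p-1)(z-\frac12)$. The conditional mean of $\|s_i\|^2$ is $\chi z(1-z)/\{y(1-y)\}\le\chi$, and it is zero if $z\in\{0,1\}$. Under $f$, the probability of each answer is multiplied by at most $\|f\|_\infty$. $\square$

For an integer $2\le K\le\sqrt n/L^3$, put $\eta=KL^2/\sqrt n$, so that $\eta\le1/L$. Let $\mathcal H(K)$ be the set of distribution functions $F_\theta$ with densities

$$f_\theta(x)=1+\sum_{k=1}^K\theta_k\sqrt2\cos\pi kx,\qquad\|f_\theta-1\|_\infty\le\eta .$$

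We combine the van Trees inequality with a bound on the trace of the information, following Barnes *et al.* [3]; a cosine family is also used in [15]. Part b) below contains the point needed for adaptation: a small pilot forces the *same* allocation of information for all $K$. Its treatment of the pilot is related to the testing bounds of Acharya *et al.* [2].

**Proposition 3.1.** *For every survey with pilot size $m$ there are numbers $\omega_k\ge0$, $k\ge1$, with $\sum_k\omega_k\le1$, such that the following hold for every estimator and every integer $2\le K\le\sqrt n/L^3$.*

*a) We have*

$$\sup_{\mathcal H(K)}\mathrm{MISE}\ge\frac\kappa n\,\frac{(\log K)^2}{1+C/L}.$$

*b) If $mK\le n/L^3$, then for all $\varphi_1,\dots,\varphi_K\in[0,1]$,*

$$\sup_{\mathcal H(K)}\mathrm{MISE}\ge\frac\kappa n\,\frac{\big(\sum_{k\le K}\varphi_k/k\big)^2}{\sum_{k\le K}\varphi_k^2\omega_k+C/L}.\tag{3.2}$$

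**Proof:** We first construct a prior. Let $\tau^2=KL/n$ and $S(\theta)=\|f_\theta-1\|_\infty$. By Bernstein's inequality for trigonometric polynomials, $S$ is at most twice the maximum of $|f_\theta-1|$ over a grid of $O(K)$ points. Hence, for $\theta\sim N(0,\tau^2I)$,

$$ES\le C\tau\sqrt{K\log K}\le C\eta/L .$$

Let the prior density $\Lambda$ be proportional to this normal density multiplied by $\min\{1,(2-2S/\eta)_+\}^2$. By Markov's inequality, the normalizing constant is at least $1/2$.

The prior is symmetric and supported on $\{S\le\eta\}$, and its covariance matrix is at most $2\tau^2I$. Since $|\partial S/\partial\theta_k|\le\sqrt2$ almost everywhere, its Fisher information in each coordinate is at most $C(\tau^{-2}+\eta^{-2})\le C\tau^{-2}$. The sum over the $K$ coordinates is at most $Cn/L$.

Put $s_{ik}=\langle s_i,\sqrt2\cos\pi k\,\cdot\rangle$. The likelihood ratio (3.1) is a polynomial in $\theta$ with bounded coefficients, and its $P_0$-mean is one. So the Fisher information for $\theta_k$ is minus the expected second derivative of the log-likelihood:

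$$I_k(\theta)=\sum_{i=1}^nE_\theta\frac{s_{ik}^2}{(1+u_i)^2}.$$

Write $\bar I_k=\int I_k\Lambda$. The van Trees inequality (Gill and Levit [11]) states that the Bayes mean squared error for $\theta_k$ is at least the reciprocal of the sum of $\bar I_k$ and the prior information. It applies because $\sqrt\Lambda$ is Lipschitz with compact support.

Now $F_\theta(t)-t=\sum_k(\pi k)^{-1}\theta_k\sqrt2\sin\pi kt$. The Bessel and Cauchy–Schwarz inequalities give

$$\sup_{\mathcal H(K)}\mathrm{MISE}\ge\sum_{k\le K}\frac1{\pi^2k^2(\bar I_k+C\tau^{-2})}\ge\frac{\big(\sum_{k\le K}\varphi_k/k\big)^2}{\pi^2\big(\sum_{k\le K}\varphi_k^2\bar I_k+Cn/L\big)}.\tag{3.3}$$

By Lemma 3.1, $\sum_k\bar I_k\le n\chi(1+\eta)/(1-\eta)^2$. Taking all $\varphi_k=1$ proves a).

For b), define for every $k\ge1$

$$t_k(T_0)=\frac1{n\chi}\sum_{i>m}E_0(s_{ik}^2\mid T_0),\qquad\omega_k=E_0\,t_k(T_0).$$

These quantities do not depend on $K$, and $\sum_kt_k\le1$ by Lemma 3.1.

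Let $\bar P$ be the law of $T_0$ averaged over the prior, with expectation $\bar E$. Given $T_0$, the answer of respondent $i>m$ has likelihood ratio $1+u_i$. Consequently

$$\sum_{k\le K}\varphi_k^2\bar I_k\le Cm+\frac{n\chi}{1-\eta}\,\bar E\sum_{k\le K}\varphi_k^2t_k(T_0).\tag{3.4}$$

We compare $\bar P$ with the law of $T_0$ under $P_0$. Use Jensen's inequality, the bound $-\log(1+u)\le-u+u^2$ for $|u|\le1/2$, and the symmetry of the prior. The Kullback–Leibler divergence satisfies

$$\mathrm{KL}(P_0\,\|\,\bar P)\le\int\sum_{i\le m}E_0(-u_i+u_i^2)\,\Lambda(\theta)\,d\theta\le2\tau^2\sum_{i\le m}E_0\|s_i\|^2\le2\tau^2m\chi\le\frac{2\chi}{L^2}.$$

By Pinsker's inequality, the two laws are within $C/L$ in total variation. The sum inside the expectation in (3.4) lies in $[0,1]$, and $m\le n/L$. So the right side of (3.4) is at most $n\chi(\sum_{k\le K}\varphi_k^2\omega_k+C/L)$. Substitution in (3.3) proves b). $\square$

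### 3.2. The optimal allocation over a range of levels

For $0<u_-\le u_+$ define

$$\phi(v)=\begin{cases}u_-,&0\le v\le u_-,\\ 2v,&u_-<v\le u_+,\end{cases}\qquad\Pi=\int_0^{u_+}\frac{dv}{\phi(v)}=1+\frac12\log\frac{u_+}{u_-}.$$

Then $\int_0^u\phi=u^2$ for $u\in[u_-,u_+]$. Let $w_j$ be the mass that the probability density $1/(\Pi\phi)$ on $[0,u_+]$ assigns to $[j-1,j]$. The Cauchy–Schwarz inequality on each unit interval gives

$$\sum_{1\le j\le u}\frac1{w_j}\le\Pi\int_0^u\phi=\Pi u^2,\qquad u_-\le u\le u_+.\tag{3.5}$$

The next lemma shows that a survey with a small pilot cannot improve on the factor $\Pi$.

**Lemma 3.2.** *Suppose that $u_-\to\infty$, $e^{u_+}\le\sqrt n/L^3$ and $me^{u_+}\le n/L^3$. Uniformly over surveys with pilot size $m$ and over estimators,*

$$c_n:=\sup_{u_-\le u\le u_+}\ \frac n{\kappa u^2}\sup_{\mathcal H(\lfloor e^u\rfloor)}\mathrm{MISE}\ \ge\ (1-o(1))\,\Pi .$$

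**Proof:** Put $G(u)=\sum_{k\le e^u}\phi(\log k)^2\omega_k$. Partial summation gives $\sum_{k\le e^u}\phi(\log k)/k=u^2+O(u)$. Apply (3.2) with $\varphi_k=\phi(\log k)/(2u)$. Uniformly on $[u_-,u_+]$, we obtain

$$G(u)\ge u^2\Big(\frac{1-o(1)}{c_n}-\frac CL\Big).$$

The function $\phi^{-2}$ is nonincreasing, left-continuous and constant on $[0,u_-]$. Hence there is a positive measure $\nu$ on $[u_-,u_+]$ with $\nu([v,u_+])=\phi(v)^{-2}$ for $0\le v\le u_+$. Fubini's theorem gives

$$\int G\,d\nu=\sum_{k\le e^{u_+}}\omega_k\le1,\qquad\int u^2\,\nu(du)=\int_0^{u_+}\phi\cdot\phi^{-2}=\Pi .$$

Integrating the bound on $G$, and using $\Pi/L\to0$, proves the lemma. $\square$

## 4. THE PRICE OF UNKNOWN SMOOTHNESS

### 4.1. Hölder classes

Write $a=1/(2r)\in(0,1/2]$. We need two facts, which hold for large $n$, uniformly on bounded ranges of $r$.

First, Proposition 2.1 applies to every $F\in\mathcal F_r$ with

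$$\ell=\lceil aL+3\log L\rceil .\tag{4.1}$$

For $r>1$ this follows from (2.2), and for $r=1$ we have $\ell=\ell^\circ$.

Second,

$$\mathcal H(K)\subset\mathcal F_r\qquad\text{whenever } 2\le K\le n^a/L^3 .\tag{4.2}$$

Indeed, for $r>1$, Bernstein's inequality bounds the Hölder constant of $F_\theta$ by $2(\pi K)^{r-1}\eta\le2/L$.

For a given $\gamma\in[0,1]$, we use the survey of Section 2.3 with

$$\ell_*=\min\{\ell^\circ,\ \lceil(1-\gamma)L+6\log L\rceil\}.\tag{4.3}$$

Its pilot size is at most $Cn^\gamma/L\le n^\gamma$.

Take $\gamma=1$. Then the sum in (2.5) is $O((\log L)^{7/2})$, and (4.1) gives $R_n(r)\le(1+o(1))\kappa a^2L^2/n$. Proposition 3.1 a) and (4.2) give the reverse inequality. This proves (1.1), uniformly on bounded ranges of $r$.

Call a function $\rho:(0,1/2]\to[0,\infty]$ *$\gamma$-attainable* if a single sequence of surveys with pilot sizes at most $n^\gamma$, together with estimators, satisfies

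$$\limsup_{n\to\infty}\ \frac n{\kappa L^2}\sup_{\mathcal F_{1/(2a)}}\mathrm{MISE}\le\rho(a)\qquad\text{for every }a\in(0,1/2].$$

**Theorem 4.1.** *Suppose that Assumptions 1–3 hold and $0\le\gamma\le1$. Then $\rho$ is $\gamma$-attainable if and only if there is a measurable $w\ge0$ on $[0,1/2]$, with $\int w\le1$, such that*

$$\rho(a)\ge\max\Big\{a^2,\ \int_0^{\min(a,\,1-\gamma)}\frac{dv}{w(v)}\Big\}\qquad\text{for every }a\in(0,1/2].\tag{4.4}$$

*Every such $\rho$ is attained with at most two rounds of questions.*

**Proof:** Suppose that (4.4) holds. Extend $w$ by zero, put $w_j=\int_{(j-1)/L}^{j/L}w$, and use (4.1) and (4.3) in Proposition 2.1. For $j\le\min(a,1-\gamma)L$ we apply

$$\frac1{w_j}\le L^2\int_{(j-1)/L}^{j/L}\frac{dv}{w(v)}.$$

There remain $O(\log L)$ terms of the sum in (2.5), each at most $CL^{3/2}/\delta$. Their total is $o(L^2)$, so $\rho$ is attained.

Conversely, let $\rho$ be $\gamma$-attainable. By (1.1), $\rho(a)\ge a^2$. Take the weights $\omega_k$ that Proposition 3.1 gives for the $n$-th survey. Let $\mu_n$ put mass $\omega_k$ at $(\log k)/L$ for each $k\le\sqrt n$. Along a subsequence, $\mu_n$ converges weakly to a measure $\mu$ on $[0,1/2]$ of mass at most one. Let $w$ be the density of its absolutely continuous part, and let $N_0$ be a Lebesgue null Borel set carrying its singular part.

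Fix $a$ with $\rho(a)<\infty$, and let $0<b<\min(a,1-\gamma)$. For $K=\lfloor n^b\rfloor$ and large $n$, both (4.2) and (3.2) apply. Take $\varphi_k=\varphi((\log k)/L)$, where $\varphi:[0,1/2]\to[0,1]$ is continuous. Passing to the limit gives

$$\Big(\int_0^b\varphi(v)\,dv\Big)^2\le\rho(a)\int\varphi^2d\mu .$$

By scaling and by approximation in $L^2(\mu+dv)$, this extends to all bounded Borel functions $\varphi\ge0$.

For $N>0$ choose $\varphi=\min(N,1/w)$ on $[0,b]\setminus N_0$, and $\varphi=0$ elsewhere. Then $\int\varphi^2d\mu\le\int_0^b\varphi$, and so $\int_0^b\min(N,1/w)\le\rho(a)$. Letting $N\to\infty$ and $b\uparrow\min(a,1-\gamma)$ gives (4.4). $\square$

**Theorem 4.2.** *Suppose that Assumptions 1–3 hold, $1\le r_0\le r_1<\infty$ and $0\le\gamma\le1$. With the infimum taken over all surveys of pilot size at most $n^\gamma$ and all estimators,*

$$\lim_{n\to\infty}\ \inf\ \sup_{r_0\le r\le r_1}\frac{\sup_{\mathcal F_r}\mathrm{MISE}}{R_n(r)}=1+\frac12\log_+\Big(r_1\min\Big\{\frac1{r_0},\,2(1-\gamma)\Big\}\Big).$$

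*For one-stage surveys the limit is $1+\frac12\log(r_1/r_0)$.*

**Proof:** Put

$$a_-=\frac1{2r_1},\qquad a_+=\max\Big\{a_-,\ \min\Big(\frac1{2r_0},1-\gamma\Big)\Big\}.$$

The claimed limit is $\Pi=1+\frac12\log(a_+/a_-)$.

For the upper bound, use the weights of (3.5) with $u_\pm=a_\pm L$, together with (4.1) and (4.3). For $r\in[r_0,r_1]$,

$$\ell\wedge\ell_*\le\min(a,a_+)L+O(\log L).$$

By (3.5), with the last $O(\log L)$ terms treated as in the preceding proof, the maximum in (2.5) is at most $\Pi a^2L^2+o(L^2)$, uniformly in $r$. Now apply (1.1).

The lower bound is trivial if $a_+=a_-$. Otherwise apply Lemma 3.2 with $u_\pm=a_\pm L-3\log L$. Its conditions hold because $a_+\le\min(1/2,1-\gamma)$. Every $u\in[u_-,u_+]$ equals $aL-3\log L$ for some $r\in[r_0,r_1]$. For this $r$ we have $\mathcal H(\lfloor e^u\rfloor)\subset\mathcal F_r$ by (4.2), and $\kappa u^2/n\sim R_n(r)$ uniformly. This gives the lower bound.

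For $\gamma=0$, formula (4.3) gives $\ell_*=\ell^\circ$. The survey constructed above then has no pilot, which proves the last assertion. $\square$

Table 1 shows some values of the limit.

**Table 1:** The limit (1.2) for $r_0=1$, that is, when $F$ may have no smoothness at all.

| $r_1$ | $\gamma\le1/2$ | $\gamma=2/3$ | $\gamma=3/4$ | $\gamma=7/8$ | $\gamma\ge15/16$ |
|---|---|---|---|---|---|
| 2 | 1.35 | 1.14 | 1 | 1 | 1 |
| 4 | 1.69 | 1.49 | 1.35 | 1 | 1 |
| 8 | 2.04 | 1.84 | 1.69 | 1.35 | 1 |

**Remark 4.1.** Taking $r_0=r_1$ shows that interaction gives no first order gain when the smoothness is known. When the smoothness is unknown and $\gamma<1$, the limit (1.2) is unbounded as $r_1\to\infty$. In contrast, the survey with $\ell_*=\ell_0$ has a pilot of size $O(n/\log n)$ and attains (1.1) for all $r\ge1$ at once.

### 4.2. Infinitely smooth classes

For $s>1$, let $\mathcal G_s$ consist of the distribution functions with $d_\ell(F)\le\exp(-\ell^s)$ for all integers $\ell\ge1$. Let $R_n^*(s)$ be the minimax MISE over $\mathcal G_s$ among all surveys, and put $\lambda_s=(L/2)^{1/s}$.

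**Theorem 4.3.** *Suppose that Assumptions 1 and 2 hold, and let $1<s_0<s_1<\infty$.*

*a) Uniformly in $s\in[s_0,s_1]$, we have $R_n^*(s)\sim\kappa\lambda_s^2/n$. One sequence of two-stage surveys, with pilot sizes $O(n/\log n)$, attains this for all these $s$.*

*b) For fixed $0\le\gamma<1$, with the infimum taken over all surveys of pilot size at most $n^\gamma$ and all estimators,*

$$\inf\ \sup_{s_0\le s\le s_1}\frac{\sup_{\mathcal G_s}\mathrm{MISE}}{R_n^*(s)}\sim\frac12\Big(\frac1{s_0}-\frac1{s_1}\Big)\log\log n .$$

*Moreover, no sequence of such surveys satisfies $\sup_{\mathcal G_s}\mathrm{MISE}=O(R_n^*(s))$ for every $s\in[s_0,s_1]$.*

**Proof:** Fix $\beta\in(0,1)$. We first show that, for large $n$ and uniformly in $s$,

$$\mathcal H(K)\subset\mathcal G_s\qquad\text{if }\log K\le(1-\beta)\lambda_s .\tag{4.5}$$

If $\ell\le(1-\beta/2)\lambda_s$, approximate $F_\theta(t)$ by $t$. This gives

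$$d_\ell(F_\theta)\le\eta\le e^{-L/2+o(L)}\le\exp(-\ell^s).$$

For larger $\ell$, put $d=\lfloor e^\ell\rfloor+1$, so that $d/K\to\infty$. Bernstein's inequality gives $\|F_\theta^{(d)}\|_\infty\le(\pi K)^d$. By Taylor's formula,

$$d_\ell(F_\theta)\le(\pi K)^d/d!\le e^{-d}\le\exp(-\ell^s).$$

This proves (4.5).

Proposition 2.1 applies to $\mathcal G_s$ with $\ell=\lceil\lambda_s\rceil$. Since $\lambda_s$ grows like a power of $L$, both $\ell^{3/2}/\delta$ and $(\log L)^{7/2}$ are $o(\ell^2)$. The choice $\ell_*=\ell_0$ therefore gives the upper bound in a). The lower bound follows from Proposition 3.1 a) and (4.5) on letting $\beta\to0$.

For the upper bound in b), take $\ell_*=\ell^\circ$ and the weights of (3.5) with $u_-=\lambda_{s_1}$ and $u_+=\lambda_{s_0}$. By (2.5), the ratio is at most $(1+o(1))\Pi$, where

$$\Pi=1+\frac12\Big(\frac1{s_0}-\frac1{s_1}\Big)\log\frac L2 .$$

For the lower bound, apply Lemma 3.2 with both endpoints multiplied by $1-\beta$. Its conditions hold because $e^{u_+}=n^{o(1)}$ and $\gamma<1$. By (4.5), the ratio is at least $(1-o(1))(1-\beta)^2\Pi$. Now let $\beta\to0$.

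Finally, suppose that a sequence attained the optimal order for every $s$. Since $[s_0,s_1]$ is uncountable, there would be a constant $c$ and infinitely many $s$ for which the upper limit of the ratio is less than $c$. For each of them apply (3.2) with $K=\lfloor e^{\lambda_s/2}\rfloor$ and $\varphi_k=\mathbf 1\{\log k>\lambda_s/4\}$. This gives

$$\sum_{\lambda_s/4<\log k\le\lambda_s/2}\omega_k\ge\frac1{16c}-o(1).$$

For finitely many distinct $s$, these ranges of $k$ are eventually disjoint. Taking more than $16c$ of them contradicts $\sum_k\omega_k\le1$. $\square$

## 5. CONCLUSION AND DISCUSSION

Under randomized response, smoothness reduces the leading term of the minimax MISE of a distribution function. To obtain this gain, the survey must concentrate its questions on the scales at which $F$ varies. A pilot of $n^\gamma$ respondents can guide that choice only at scales finer than about $n^{-(1-\gamma)}$. On coarser scales a single allocation has to serve all degrees of smoothness, and Theorems 4.1–4.3 give the exact asymptotic cost of this constraint.

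The results are first order limits for a fixed device and for respondents who follow its instructions. The error terms decrease slowly, and the construction has not been tuned for moderate samples. For a variable on $[0,\infty)$, the theorems apply after a fixed increasing bijection $\Psi:[0,\infty)\to[0,1)$, with the loss $\int(\hat F-F)^2d\Psi$ and with smoothness measured on the transformed scale. We have not determined the corresponding cost under the uniform norm.

## REFERENCES

[1] ACHARYA, J.; CANONNE, C.L.; FREITAG, C. and TYAGI, H. (2019). Test without trust: optimal locally private distribution testing, *Proceedings of AISTATS 2019*.

[2] ACHARYA, J.; CANONNE, C.L.; LIU, Y.; SUN, Z. and TYAGI, H. (2022). Interactive inference under information constraints, *IEEE Transactions on Information Theory*, **68**(1), 502–516.

[3] BARNES, L.P.; CHEN, W.-N. and ÖZGÜR, A. (2020). Fisher information under local differential privacy, *IEEE Journal on Selected Areas in Information Theory*, **1**(3), 645–659.

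[4] BUTUCEA, C.; DUBOIS, A.; KROLL, M. and SAUMARD, A. (2020). Local differential privacy: elbow effect in optimal density estimation and adaptation over Besov ellipsoids, *Bernoulli*, **26**(3), 1727–1764.

[5] CAI, T.T.; CHAKRABORTY, A. and VUURSTEEN, L. (2025). The cost of adaptation under differential privacy: optimal adaptive federated density estimation, preprint.

[6] CORMODE, G.; KULKARNI, T. and SRIVASTAVA, D. (2019). Answering range queries under local differential privacy, *Proceedings of the VLDB Endowment*, **12**(10), 1126–1138.

[7] DEVORE, R.A. and LORENTZ, G.G. (1993). *Constructive Approximation*, Springer, Berlin.

[8] DUCHI, J.C.; JORDAN, M.I. and WAINWRIGHT, M.J. (2018). Minimax optimal procedures for locally private estimation, *Journal of the American Statistical Association*, **113**, 182–201.

[9] EDMONDS, A.; NIKOLOV, A. and ULLMAN, J. (2019). The power of factorization mechanisms in local and central differential privacy, arXiv:1911.08339.

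[10] FALK, M. (1983). Relative efficiency and deficiency of kernel type estimators of smooth distribution functions, *Statistica Neerlandica*, **37**(2), 73–83.

[11] GILL, R.D. and LEVIT, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, *Bernoulli*, **1**, 59–79.

[12] HENZINGER, M.; UPADHYAY, J. and UPADHYAY, S. (2023). Almost tight error bounds on differentially private continual counting, *Proceedings of SODA 2023*.

[13] KUMAR, A.; VISHWAKARMA, G.K. and SINGH, G.N. (2021). An efficient mixed randomized response model for sensitive characteristic in sample survey, *REVSTAT – Statistical Journal*, **19**(4), 531–552.

[14] LI, Z.; WANG, T.; LOPUHAÄ-ZWAKENBERG, M.; LI, N. and ŠKORIĆ, B. (2020). Estimating numerical distributions under local differential privacy, *Proceedings of SIGMOD 2020*.

[15] LIU, Y.; CHANG, X. and HU, Q. (2026). Sharp critical rates for locally private distribution estimation, arXiv:2611.01289.

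[16] MOMBENI, H.A.; MANSOURI, B. and AKHOOND, M.R. (2021). Asymmetric kernels for boundary modification in distribution function estimation, *REVSTAT – Statistical Journal*, **19**(4), 463–484.

[17] REISS, R.D. (1981). Nonparametric estimation of smooth distribution functions, *Scandinavian Journal of Statistics*, **8**(2), 116–119.

[18] STEINBERGER, L. (2024). Efficiency in local differential privacy, *The Annals of Statistics*, **52**(5), 2139–2166.

[19] SZABÓ, B. and VAN ZANTEN, H. (2022). Distributed function estimation: adaptation using minimal communication, *Mathematical Statistics and Learning*, **5**, 159–199.

[20] WARNER, S.L. (1965). Randomized response: a survey technique for eliminating evasive answer bias, *Journal of the American Statistical Association*, **60**, 63–69.

[21] YE, M. and BARG, A. (2018). Optimal schemes for discrete distribution estimation under locally differential privacy, *IEEE Transactions on Information Theory*, **64**(8), 5662–5676.
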